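# Two Modes Are Easy, Three Are Hard: The Complexity of $K$-Beam Minimax

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-beam method of Hamm and Noh rests on the idea that a minimax problem becomes manageable once there is a candidate solution for every local maximum, or *mode*, of the inner problem. Its analysis assumes that the candidates already follow the global maxima. We determine how many modes a smooth nonconvex-nonconcave problem can have and remain tractable, with no such assumption. Modes may appear, merge and vanish.

With at most two modes, a stationary pair of beams can be found with polynomially many queries, independently of the dimension. A single stationary beam can require exponentially many. With three modes, exponentially many queries are needed however many beams are allowed. We obtain a similar threshold for ordinary first-order stationary points: they can be found in polynomially many queries when the inner problem has two modes and three critical points, and not when it has three modes and five critical points.

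## 1. Introduction

Adversarial training, robust learning and generative modelling lead to problems of the form

$$\min_{u\in\mathcal U}\phi(u),\qquad \phi(u)=\max_v f(u,v).$$

When $f(u,\cdot)$ has several local maxima, its global maximizer jumps as $u$ moves, and gradient ascent cannot follow it. Hamm and Noh (2018) proposed to keep $K$ candidates, or beams, and to move $u$ against the best of them. Their analysis asks for at least as many beams as local maxima. It proves convergence when $\phi$ is convex and the beams stay close to all global maximizers.

That last hypothesis contains the difficulty. A local maximum can be born far from every beam and become global unnoticed, and the one being followed can disappear. This leaves open the question behind the method: *does a small number of inner local maxima make minimax optimization tractable, and do several beams help?*

Some restriction on $f$ is necessary, since finding a stationary point of a general smooth minimax problem takes exponentially many queries (Bernasconi et al., 2026). It is natural to expect that $M$ modes cost something like $\epsilon^{-O(M)}$ queries.

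In this paper we show that there is instead a threshold between two modes and three. The goal is to meet the stopping criterion of the $K$-beam method with beams that are stationary in $v$. For $K=1$ this is ordinary first-order stationarity. The query complexity is as follows.

| At every $u$, the inner problem has at most | $K=1$ | any $K\ge2$ |
|---|---|---|
| 2 modes and 3 critical points | polynomial (Thm. 5) | polynomial |
| 2 modes | exponential (Thm. 10) | polynomial (Thm. 3) |
| 3 modes and 5 critical points | exponential | exponential (Thm. 9) |

Modes and critical points are counted in a quantitative sense defined in Sec. 3. The upper bounds are deterministic and dimension-free. The lower bounds are unconditional and hold for randomized algorithms in polynomial dimension. The middle row is an exponential advantage of two beams over one. The last row shows that no number of beams extends this advantage to three modes.

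Sec. 2 reviews related work and Sec. 3 gives definitions. Sec. 4 presents the two-mode algorithm, Sec. 5 states the results, and Sec. 6 concludes. The hard surfaces and all proofs are in the Appendix.

## 2. Related work

Keeping several inner solutions goes back to Salmon (1968) and to the $\epsilon$-steepest descent methods of Dem'yanov and Malozemov (1974). Polynomial rates with nonconvex $u$ are known when the inner problem is concave (Lin et al., 2020), or satisfies a Polyak–Łojasiewicz or Kurdyka–Łojasiewicz condition (Nouiehed et al., 2019; Lu and Wang, 2025). These conditions let the algorithm follow the global inner maximum.

For multimodal inner problems, Bolte et al. (2025) prove convergence when critical points never degenerate, so that their number is constant. Jiang et al. (2025) allow bifurcations and optimize a smoothed response of a fixed inner algorithm. Fiez et al. (2021) and Mangoubi and Vishnoi (2021) change the solution concept by restricting the adversary. We allow bifurcations and ask for stationarity of $f$ itself.

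Daskalakis et al. (2021) proved hardness under coupled constraints. For product constraints, Bernasconi and Castiglioni (2026) proved PPAD-hardness, and Bernasconi et al. (2026) proved an exponential query lower bound on the cube. The latter is the closest result to Theorem 9. It concerns $K=1$ and gives no bound on the number of inner critical points. Our construction is direct and does not reduce from a fixed-point problem.

We borrow several tools:

- Null steps come from nonsmooth optimization (Zhang et al., 2020). We choose their directions by online gradient descent (Zinkevich, 2003), in the spirit of Cutkosky et al. (2023).
- Theorem 5 uses the mountain pass principle (Ambrosetti and Rabinowitz, 1973), path lowering (Choi and McKenna, 1993), and bisection between basins (Skufca et al., 2006).
- Lemma 8 is the standard argument for a chain of hidden directions (Woodworth and Srebro, 2016; Carmon et al., 2020).

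## 3. Backgrounds

**Assumptions.** *The known set $\mathcal U\subset\mathbb R^d$ is compact and convex with diameter at most 1, and $v\in\mathbb R^D$. We have $\|\nabla_uf\|\le1$, and $\nabla f$ and $\nabla_v^2f$ are 1-Lipschitz in $(u,v)$. Each $f(u,\cdot)$ tends to $-\infty$ at infinity and has all its critical points in the unit ball.*

The constants are normalizations. A query returns $f$, $\nabla f$ and $\nabla_v^2f$ at one point, and arithmetic is exact. Throughout, $0<\epsilon\le1$. Let

$$\mathrm{Gap}(u,g)=\max_{w\in\mathcal U}\langle g,u-w\rangle,$$

which is 1-Lipschitz in $g$.

**Definition.** A point $v$ is *$\gamma$-critical* at $u$ if $\|\nabla_vf(u,v)\|\le\gamma$. It is a *$\gamma$-mode* if also $\nabla^2_vf(u,v)\preceq\sqrt\gamma\, I$.

**Definition.** A tuple $(u;v^1,\dots,v^K)$ is an *$\epsilon$-stationary $K$-beam* if

- every $v^k$ is $\epsilon$-critical at $u$;
- the values $f(u,v^k)$ differ by at most $\epsilon$;
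- $\mathrm{Gap}(u,g)\le\epsilon$ for some $g\in\mathrm{co}\{\nabla_uf(u,v^k)\}_k$.

This is an approximate form of the stopping criterion of Hamm and Noh, with inactive candidates discarded. A 1-beam is an ordinary $\epsilon$-stationary point.

Finitely many queries cannot tell a nearly flat region from a local maximum, so the count of modes must be robust. Fix $\mu\in(0,1]$ and $p\ge1$, and let $\gamma(\delta)=\mu\delta^p$.

**Definition.** The function $f$ has *at most $M$ modes* if, for every $u$ and $\delta\in(0,1]$, the $\gamma(\delta)$-modes at $u$ can be covered by $M$ sets of diameter at most $\delta$. It has *at most $M$ critical points* if the same holds for the $\gamma(\delta)$-critical points.

"Polynomial" means polynomial in $1/(\mu\epsilon)$ for fixed $p$, with no dependence on $d$ or $D$.

## 4. Algorithm

With two modes, seeing one says nothing about the other. Seeing both identifies the global maximum. The algorithm descends along the mode it knows until a higher one turns up. It then carries the higher mode backwards along its own trail, which yields a point where $\phi$ is known. A second descent, with longer steps, runs on these certified points.

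### 4.1 Details of the algorithm

Set

$$K=\lceil4/\epsilon^2\rceil,\qquad s_1=\epsilon/4,\qquad s_2=\epsilon^2/64,\qquad \beta=\epsilon s_2/8,$$

and fix a tolerance $\gamma\le\epsilon/4$.

The routine $\mathrm{Ascend}(u,v)$ starts from the better of $v$ and $0$ and stops at a $\gamma$-mode. If $\|\nabla_vf\|>\gamma$, it adds $\nabla_v f$ to the current point. Otherwise it moves by $\sqrt\gamma$ along a top eigenvector of $\nabla_v^2f$, with the better sign. Every step gains at least $\gamma^2/3$, and $f(u,0)\ge\phi(u)-1/2$. So an ascent takes $O(\gamma^{-2})$ queries, and all returned values lie in one interval of length $3/2$.

> **Algorithm 1: Probe$(u,v,s)$**
>
> Put $y=f(u,v)$ and $w_1=u$. For $k=1,\dots,K$:
> 1. Let $c=u+s(w_k-u)$. Obtain from the caller a $\gamma$-mode $v^k$ at $c$, called the *response*.
> 2. If $f(c,v^k)\le y-\epsilon s/4$, return "descent to $(c,v^k)$".
> 3. If $f(u,v^k)>y+\beta$, return "overtaken by $v^k$".
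> 4. Let $w_{k+1}$ be the projection of $w_k-\nabla_uf(u,v^k)/\sqrt K$ on $\mathcal U$.
>
> If the loop finishes, halt all routines and output $(u;v^1,\dots,v^K)$.

> **Algorithm 2: Explore$(u_0,v_0)$**
> 1. For $i=0,1,\dots$, call Probe$(u_i,v_i,s_2)$ with responses $\mathrm{Ascend}(c,v_i)$. A descent defines $(u_{i+1},v_{i+1})$. When overtaken by $v$, put $v'=\mathrm{Ascend}(u_i,v)$ and go to step 2.
> 2. While $i>0$ and $f(u_{i-1},v')>f(u_{i-1},v_{i-1})+\beta$, decrease $i$ by one and put $v'=\mathrm{Ascend}(u_i,v')$.
> 3. Return $(u_i,v')$.

> **Algorithm 3: Backtracking beam descent from $u_0$**
>
> The first *anchor* is Explore$(u_0,\mathrm{Ascend}(u_0,0))$. At an anchor $(u,v)$ with value $y$, call Probe$(u,v,s_1)$ and respond at $c$ as follows.
> 1. Let $v_c=\mathrm{Ascend}(c,v)$. If $f(c,v_c)>y-\epsilon s_1/4$, respond with $v_c$.
> 2. Otherwise let $(u',v')=\mathrm{Explore}(c,v_c)$. If $f(u',v')\le y-2s_2$, abandon the probe and make $(u',v')$ the anchor. If not, respond with $v'$.

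We note two features.

- The output need not contain a global maximizer. The algorithm may stop before a hidden mode ever shows itself.
- With two modes, the $K$ output beams form two clusters and are replaced by two representatives.

## 5. Analysis

*Remark on the assumption.* We assume no convexity in $u$, no lower bound on the size of a basin, and no gap between the values of the modes. Taking $p>1$ allows folds and cusps, where modes are created and destroyed.

### 5.1 Two modes, two beams

Algorithm 3 needs only a condition on values:

**(T)** *At every $u$, the values of the $\gamma$-modes lie in two intervals of length $\beta$.*

This permits infinitely many modes, for example symmetric copies of a global and a spurious one.

**Lemma 1.** *If Probe$(u,v,s)$ with $s\in\{s_1,s_2\}$ finishes its loop, it outputs an $\epsilon$-stationary $K$-beam of $\epsilon$-modes with values at most $f(u,v)+\beta$.*

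**Lemma 2.** *Assume (T), and let $v_0$ be returned by an ascent at $u_0$. Explore$(u_0,v_0)$ uses $O(\epsilon^{-5})$ ascents. Unless it halts with an output, it returns $(u',v')$ with $\phi(u')\le f(u',v')+\beta$, and either $u'=u_0$ or $f(u',v')\le f(u_0,v_0)+2s_2$.*

**Theorem 3.** *Under (T), Algorithm 3 finds an $\epsilon$-stationary $K$-beam with $O(\epsilon^{-9})$ ascents. If $f$ has at most two modes, an $\epsilon$-stationary 2-beam can be found with polynomially many queries. In both cases the beams are $\epsilon$-modes with values at most $\phi(u_0)+\epsilon$.*

### 5.2 Three critical points, one beam

At a stationary 2-beam, the two modes may pull $u$ in opposite directions. A single stationary beam must then be sought elsewhere, possibly at the saddle between them. Set

$$\delta=\frac{\epsilon}{100},\quad \theta_0=\frac{\gamma(\delta)^2}{2},\quad \theta=\frac{\epsilon\theta_0}{100},\quad \delta_1=\frac\theta{100},\quad \gamma_1=\gamma(\delta_1),\quad s=\frac{\gamma_1^2}{100}.$$

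The *pass height* of two points at $u$ is the largest $P$ such that they lie in one connected component of $\{f(u,\cdot)\ge P\}$. It exists because nested compact connected sets have a connected intersection.

Let $a,b$ be critical points at $u$, with values $A,B$ and pass height $P$. We call $(u,a,b)$ a *double well* if its *depth* $\min(A,B)-P$ is at least $\theta/4$.

**Lemma 4.** *Let $f$ have at most three critical points, and let $(u,a,b)$ be a double well.*

1. *There is exactly one more critical point $\sigma$, and its value is $P$. If $A-P\le\theta_0$, then $\|a-\sigma\|\le3\delta$. The same holds for $b$.*
2. *Suppose the depth is at least $\theta/2$ and $r=\|u'-u\|\le10s$. Then there is a double well at $u'$, the* continuation*, whose three critical points are within $\delta_1$ of $a,b,\sigma$ respectively. For $X\in\{A,B,P\}$,*
$$|X'-X-\langle g_X,u'-u\rangle|\le\delta r,$$
*where $g_A,g_B,g_P$ are the values of $\nabla_uf(u,\cdot)$ at $a,b,\sigma$.*
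3. *Suppose we know a point of value above $P+\theta/8$ in each of the components of $\{f(u,\cdot)>P\}$ containing $a$ and $b$. Then $a,b,\sigma$ can be computed to accuracy $\xi\le\delta_1$ with $\mathrm{poly}(1/(\mu\xi))$ queries.*

We use this to build a path in $\mathcal U$ from a place where $a$ is about to vanish to a place where $b$ is, and then lower the saddle along the path. Either this gets stuck at a stationary point, or it finds a point where both modes are low. In the second case $\phi$ has decreased and we restart.

**Theorem 5.** *If $f$ has at most two modes and at most three critical points, an $\epsilon$-stationary point can be found deterministically with polynomially many queries.*

### 5.3 Three modes, any number of beams

Appendix A constructs a random function $f_n$ that hides a binary tree of depth $n$ in $\mathcal U$. At a fork, the visible mode leads into the left subtree. A higher, hidden mode leads into the right subtree. A third leads back to the previous left turn. At a leaf the visible mode vanishes and reveals the next one.

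An algorithm is thus forced to traverse all $2^n$ leaves, although only three modes exist at any $u$. The following lemmas concern $f_n$ before rescaling. The symbol $u_*$ denotes the coordinate of $u$ attached to the last leaf.

**Lemma 6.** *For every $u$ and every $\gamma$ below an absolute constant, the $\gamma$-modes of $f_n$ are covered by three sets, and its $\gamma$-critical points by five sets, of diameter $O(\gamma^{1/8})$.*

**Lemma 7.** *For every $K$, every $0.01$-stationary $K$-beam of $f_n$ has $u_*>3/4$.*

**Lemma 8.** *An algorithm making at most $2^n$ queries to $f_n$ outputs a point with $u_*>3/4$ with probability at most $2^{-n}$. This holds even if each query reveals $f_n$ on an arbitrarily small neighborhood.*

**Theorem 9.** *There is a constant $C$ such that, for all large $n$, there is a distribution over functions satisfying the Assumptions with the following properties.*

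- *The dimensions satisfy $d,D\le Cn^4$.*
- *Every function has at most three modes and at most five critical points, with $p=8$ and $\mu=n^{-C}$.*
- *Let $\epsilon=n^{-6}/C$. Any randomized algorithm making at most $2^n$ queries finds an $\epsilon$-stationary $K$-beam, for any $K$ it chooses, with probability at most $2^{-n}$.*

The lower bound is therefore $2^{\Omega(\epsilon^{-1/6})}$, with $d$, $D$ and $1/\mu$ polynomial in $1/\epsilon$.

### 5.4 Two modes, one beam

Placing $f_n$ on the ridge between two modes shows that Theorem 5 needs its bound on critical points.

**Theorem 10.** *For all large $n$ there is a distribution over functions satisfying the Assumptions and having at most two modes, with $p=8$ and $d,D,1/\mu\le n^{O(1)}$, such that the following holds for some $\epsilon=n^{-O(1)}$. Any randomized algorithm making at most $2^n$ queries finds an $\epsilon$-stationary point with probability at most $2^{-n}$.*

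On these same functions, Theorem 3 finds an $\epsilon$-stationary 2-beam with $n^{O(1)}$ queries.

## 6. Conclusions

A second beam can reduce the cost of minimax optimization from exponential to polynomial. A bound on the number of inner modes guarantees polynomial cost exactly when that bound is at most two. Guarantees for three or more modes must use further structure, such as convexity in $u$ or basins that random restarts can find.

Our results concern stationarity rather than global optimality. The polynomials have large degree, which we have not tried to reduce. For one beam, we leave open the degenerate case of four critical points.

# Appendix

## A. Hard surfaces

Let $H=C_1n$, $\rho=C_2n$ and $m=C_3n^3$, with large integer constants chosen in this order.

Let $\Psi(z)=10z^3-15z^4+6z^5$ on $[0,1]$, extended by 0 on the left and 1 on the right. Put $\omega(x)=\Psi(x-1)$ and $\chi(x)=\Psi(x-2)$. We use three facts:

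- $\min(\chi,1-\chi)\le\chi'\le15/8$;
- $\chi''\le6$;
- $\chi''$ is positive only on $(2,2.5)$, where it first increases and then decreases.

**Coordinates.** Nodes are binary strings $t$ of length $|t|\le n$, with children $t0,t1$ and sibling $\bar t$. Split $\mathbb R^d$ into orthogonal blocks of dimension $m$, one for the root and one for each pair (length, last bit). Split $\mathbb R^D$ into such blocks, one for each length below $n$.

Independently draw a uniform unit vector $e_t\in\mathbb R^d$ in the block of each node, and $e'_t\in\mathbb R^D$ in the block of each internal node. Write

$$u_t=\langle e_t,u\rangle,\qquad v_t=\langle e'_t,v\rangle,\qquad u_*=u_{1^n}.$$

The $e$-vectors of a root path and its siblings are orthonormal. So are the $e'$-vectors of a root path.

Let $\mathcal U$ be the ball of radius $2\sqrt n$, and define

$$\Delta_t(u)=\sum_{t'\preceq t}\Big[(1-u_{t'})_+^2+(u_{\bar t'}-\tfrac14)_+^2\Big].$$

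The sum is over prefixes of $t$, and the root has no sibling term. Each $\Delta_t$ is convex, with $\Delta_t\le14n\le H/10$ and $\|\nabla\Delta_t\|=2\sqrt{\Delta_t}$. It does not decrease when $t$ is extended. Moreover,

$$\Delta_t<\tfrac1{16}\quad\Longrightarrow\quad u_{t'}>\tfrac34\ \text{ and }\ u_{\bar t'}<\tfrac12\ \text{ for all }t'\preceq t.\tag{1}$$

**Stages.** A stage is a function

$$q_1+(q_2-q_1)\chi(x)+(q_3-q_2)\chi(y)+4\big(\kappa+\kappa'\omega(y)\big)(x-5),\tag{2}$$

where $x,y$ are coordinates of $v$. Each $q_i$ has the form $Hk+\Delta_o(u)$. We write this as $(k;o)$ and call $k$ the *level* and $o$ the *target*.

For a node $t$, let $\ell=8|t|+1$, and let $b$ be the prefix of $t$ preceding its last 0. For internal $t$, take $x=v_t$ and $y=v_b$ in the table below. If $t$ contains no 0, take $y=0$, so that $q_3$ plays no role.

| stage | follows | owner | $q_1$ | $q_2$ | $q_3$ | $\kappa,\kappa'$ |
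|---|---|---|---|---|---|---|
| entry$(t)$ | | $t$ | $-\ell;t$ | $-\ell;t$ | $\ell;b1$ | 0, 0 |
| couple | entry$(t)$ | $t$ | $-\ell-1;t$ | $-\ell-1;t$ | $\ell+1;b1$ | 0, 1 |
| grow | couple | $t$ | $-\ell-3;t$ | $-\ell-2;t$ | $\ell+2;b1$ | 0, 1 |
| fork | grow | $t$ | $-\ell-6;t0$ | $-\ell-3;t1$ | $\ell+3;b1$ | 0, 1 |
| left | fork | $t0$ | $-\ell-7;t0$ | $\ell+7;t1$ | $\ell+7;t1$ | 0, 1 |
| entry$(t0)$ | left | $t0$ | $-\ell-8;t0$ | $\ell+8;t1$ | $\ell+8;t1$ | 0, 0 |
| right | fork | $t1$ | $-\ell-5;t0$ | $-\ell-4;t1$ | $\ell+4;b1$ | 1, 0 |
| merge | right | $t1$ | $-\ell-6;t1$ | $-\ell-6;t1$ | $\ell+6;b1$ | 1, 0 |
| entry$(t1)$ | merge | $t1$ | $-\ell-8;t1$ | $-\ell-8;t1$ | $\ell+8;b1$ | 0, 0 |

For a leaf $t\ne1^n$, take $x=v_b$ and $y=0$ in the next table.

| stage | follows | owner | $q_1$ | $q_2$ | $q_3$ | $\kappa,\kappa'$ |
|---|---|---|---|---|---|---|
| entry$(t)$ | | $t$ | $-\ell;t$ | $\ell;b1$ | $\ell;b1$ | 0, 0 |
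| release | entry$(t)$ | $t$ | $-\ell-1;t$ | $\ell+1;b1$ | $\ell+1;b1$ | 1, 0 |

Substitution in (2) shows that the two descriptions of an entry stage, in its own table and in its parent's, give the same function. The stages thus form a tree rooted at entry$(\emptyset)$, of depth at most $J=6n+1$.

**Gluing.** Let $\tau_j=(2-j/J)/32\in[1/32,1/16]$. For a stage $z$ of depth $j\ge1$, with function $F_z$, owner $o$ and predecessor $z^-$, put

$$\lambda_z(u)=\Psi\big(32J(\tau_{j-1}-\Delta_o(u))\big).$$

Then $\lambda_z=0$ if and only if $\Delta_o\ge\tau_{j-1}$, and $\lambda_z=1$ if and only if $\Delta_o\le\tau_j$. Define

$$F=F_{\mathrm{entry}(\emptyset)}+\sum_z\lambda_z\,(F_z-F_{z^-}),\qquad f_n=\big(1-\Psi(\|v\|/\rho-1)\big)F-\tfrac12\|v\|^2.$$

If $\lambda_z>0$, all earlier weights on the path to $z$ equal 1. By (1), the two successors of a fork cannot both have positive weight. Hence the stages of positive weight form a path.

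Let $z$ be the last of them, or the first couple stage if there is none. We call $z^-\to z$ the *active edge* at $u$. With $\lambda=\lambda_z(u)$,

$$F=(1-\lambda)F_{z^-}+\lambda F_z,$$

$$\nabla_uF=(1-\lambda)\nabla_uF_{z^-}+\lambda\nabla_uF_z-c\,(F_z-F_{z^-})\nabla\Delta_o\quad\text{for some }c\ge0.\tag{3}$$

So $F(u,\cdot)$ has the form (2) with interpolated coefficients. These satisfy $q_1\le q_2\le q_3$, $\kappa,\kappa'\ge0$ and $\kappa+\kappa'\le1$. Naming edges by their heads, each edge has one of the following properties at both ends:

- **(a)** $q_1\equiv q_2$: couple, entry$(t1)$.
- **(b)** $q_2\equiv q_3$: entry$(t0)$, release.
- **(c)** $\kappa+\kappa'=1$: all other edges.

## B. Proofs

### Proof of Lemma 1

Let $g_k=\nabla_uf(u,v^k)$. Neither test succeeded, so smoothness gives

$$s\langle g_k,w_k-u\rangle\ge f(c,v^k)-f(u,v^k)-\frac{s^2}2\ge-\frac{\epsilon s}4-\beta-\frac{s^2}2\ge-\frac{\epsilon s}2.$$

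Online gradient descent, with diameter and gradient norms at most 1, satisfies $\sum_k\langle g_k,w_k-w\rangle\le\sqrt K$ for all $w\in\mathcal U$. The mean of the $g_k$ therefore has gap at most $\epsilon/2+1/\sqrt K\le\epsilon$.

Since $\|c-u\|\le s$, the values $f(u,v^k)$ lie in $[y-2s,y+\beta]$, an interval of length at most $\epsilon$. Each $v^k$ is an $\epsilon$-mode at $u$ because $\gamma+s\le\epsilon$ and $\sqrt\gamma+s\le\sqrt\epsilon$. ∎

### Proof of Lemma 2

Each descent lowers the value by at least $\epsilon s_2/4$. So there are $O(\epsilon^{-3})$ probes, each with at most $K$ ascents, and $O(\epsilon^{-3})$ backward steps.

Step 2 maintains $f(u_i,v')>f(u_i,v_i)+\beta$. The values of these two $\gamma$-modes therefore lie in different intervals of (T). A global maximizer is a $\gamma$-mode, so $\phi(u_i)$ lies in one of those intervals. Hence $\phi(u_i)\le f(u_i,v')+\beta$.

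If the loop stops at $i>0$, then

$$f(u_i,v')\le f(u_{i-1},v')+s_2\le f(u_{i-1},v_{i-1})+\beta+s_2\le f(u_0,v_0)+2s_2.\qquad∎$$

### Proof of Theorem 3

Note that $\epsilon s_1/4=4s_2$. If Explore returns $u'\ne c$ in step 2 of Algorithm 3, Lemma 2 gives $f(u',v')\le y-2s_2$, and the anchor changes. Every response is therefore a $\gamma$-mode at $c$ with value above $y-\epsilon s_1/4$. So a probe at an anchor never returns a descent. It is never overtaken either, because $\phi(u)\le y+\beta$.

Each such probe thus ends with an output, or with a new anchor that is lower by at least $2s_2$. There are $O(\epsilon^{-2})$ anchors, each with at most $K$ explorations, for a total of $O(\epsilon^{-9})$ ascents. Lemma 1 gives correctness. Every probe starts at a value at most $\phi(u_0)+2s_2$, which gives the bound on the output values.

Now suppose $f$ has at most two modes. Two $\gamma(\delta)$-modes within distance $\delta$ differ in value by at most $2\delta^2$. So (T) holds with $\gamma=\gamma(\sqrt{\beta/2})$.

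Run the algorithm with accuracy $\epsilon'=\gamma(\epsilon/2)\le\epsilon/2$. The output beams are $\epsilon'$-modes, so they lie in two sets of diameter at most $\epsilon/2$. Keep one beam from each occupied set, and give it the total weight of that set. This changes the averaged gradient, and hence the gap, by at most $\epsilon/2$. ∎

### Proof of Lemma 4

Write $g=f(u,\cdot)$ and $\Gamma(v)=v+\nabla g(v)$. On the segment from $v$ to $\Gamma(v)$ we have $g\ge g(v)$, and

$$g(\Gamma(v))\ge g(v)+\tfrac12\|\nabla g(v)\|^2.\tag{4}$$

By the covering assumption, a connected set of $\gamma(\delta)$-critical points has diameter at most $3\delta$.

**Part 1.** Let $C_a\ne C_b$ be the components of $\{g>P\}$ containing $a$ and $b$. Suppose $\partial C_a$ contains no critical point. By the implicit function theorem, $\overline{C_a}$ is then open and closed in $\{g\ge P\}$. It does not contain $b$, which contradicts the definition of $P$.

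So there is a critical point $\sigma\in\partial C_a$, and $g(\sigma)=P$. There are at most three critical points, so also $\sigma\in\partial C_b$, and $a,b$ maximize $g$ on $C_a,C_b$. In particular $\phi(u)=\max(A,B)$.

Since $\Gamma(C_a)\subset C_a$, (4) gives $\|\nabla g\|^2\le2(A-P)$ on $C_a$. If $A-P\le\theta_0$, all of $C_a$ is $\gamma(\delta)$-critical, so $\|a-\sigma\|\le3\delta$.

We record two consequences of smoothness and the depth bound. The balls of radius $2\delta_1$ about $a,b$ lie in $C_a,C_b$. The three critical points are at least $\sqrt{\theta/2}>10\delta_1$ apart. Thus for $\xi\le\delta_1$ they occupy all three covering sets, and

$$\text{every }\gamma(\xi)\text{-critical point is within }\xi\text{ of }a,\ b\text{ or }\sigma.\tag{5}$$

**Part 2.** The function $f(u',\cdot)$ differs from $g$ by at most $r$ everywhere. So the pass height $P'$ of $a,b$ at $u'$ is within $r$ of $P$. The maximizers $a',b'$ of their components of $\{f(u',\cdot)>P'\}$ form a double well of depth at least $\theta/2-2r$.

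The points $a,b,\sigma$ are $\gamma_1$-critical at $u'$. By (5), each is within $\delta_1$ of one of $a',b',\sigma'$. The $\delta_1$-balls about $a,b$ lie in their components at $u'$, so $a$ is near $a'$ and $b$ is near $b'$. By separation, $\sigma$ is near $\sigma'$.

For $A$ we have $A'\ge f(u',a)\ge A+\langle g_A,u'-u\rangle-r^2/2$, and likewise for $B$.

For $P$, let $Q$ be the component of $\{g\ge P\}$ containing $a$ and $b$. The set $\Gamma(Q)$ is connected and contains $a,b$. Take $v\in Q$.

- If $\|\nabla g(v)\|>\gamma_1$, or $v$ is within $\delta_1$ of $a$ or $b$, then $g(\Gamma(v))\ge P+2r$. Hence $f(u',\Gamma(v))\ge P+r$.
- Otherwise $\|\Gamma(v)-\sigma\|\le2\delta_1$ by (5). Hence $f(u',\Gamma(v))\ge P+\langle g_P,u'-u\rangle-3\delta_1r$.

It follows that $P'\ge P+\langle g_P,u'-u\rangle-3\delta_1r$. Exchanging the two double wells gives the reverse inequalities for $A,B,P$, with gradients changed by at most $2\delta_1$. The total error is at most $5\delta_1r\le\delta r$.

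**Part 3.** Iterate $\Gamma$ until the point is $\gamma(\xi)$-critical. By (5), the run ends within $\xi$ of a critical point. From the two given points it ends near $a$ and near $b$, since it stays in its component and above $P+\theta/8$.

From any point of the segment between these two approximations, a run takes at most $T=O(\gamma(\xi)^{-2})$ steps by (4). Bisect the segment, keeping endpoints whose runs end near $a$ and near $b$, until some run ends near $\sigma$.

This happens within $O(T+\log(1/\xi))$ bisections. Indeed, $\Gamma$ is 2-Lipschitz. Suppose two starts are within $2^{-T}\xi$, and the first run to stop ends near $a$, say. The other is then within $2\xi$ of $a$, so it stays in $C_a$ and cannot end near $b$. ∎

### Proof of Theorem 5

Let $\eta=\epsilon s/10$. All critical points are computed to accuracy $\eta/100$ by Lemma 4(3). Those of a double well serve as starting points for its continuations.

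Two double wells are *neighbors* if one continues the other at distance at most $s$. Since critical points are more than $10\delta_1$ apart, this relation is symmetric, and up to three successive continuations agree with the direct one. Each of $A,B,P$ changes by at most $2s$ between neighbors.

**Steps.** For $X\in\{A,B,P\}$, an *$X$-step* computes the gap at the corresponding critical point. If the gap is at most $\epsilon$, we output that point and stop. Otherwise we continue to $u+s(w-u)$, where $w$ attains the gap. Then $\langle g_X,u-w\rangle\ge\epsilon/2$, so Lemma 4 gives:

- An $X$-step lowers $X$ by at least $4\eta$.
- If $A-P\le\theta_0$, an $A$-step or a $P$-step lowers both $A$ and $P$ by at least $(\epsilon/2-4\delta)s\ge4\eta$. The same holds for $B$.

Critical values lie in a fixed interval of length 3, so every sequence of steps of one kind has length $O(1/\eta)$. Assume below that no output occurs.

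**Marks.** A double well is *$a$-marked* if the computed value of $A-P$ is at most $\theta+\eta/2$. Thus $A-P\le\theta+\eta$ if it is $a$-marked, and $A-P\ge\theta$ if not. Define *$b$-marked* in the same way.

The *trail* of a double well $z$ takes $P$-steps until it reaches a marked one. The *label* of $z$ is a mark at the end of its trail.

The *$A$-leg* of $z$ takes $A$-steps until it reaches a marked double well. There are two outcomes.

- The end is $a$-marked. Then
$$P\le\max\{P(z),A(z)-\theta\}\quad\text{along the whole leg.}\tag{6}$$
At unmarked points this follows from $P\le A-\theta$. The last step starts with $A-P\le\theta+\eta+4s\le\theta_0$, so it lowers $P$.
- The end is only $b$-marked. There $B\le P+2\theta$, so $\phi\le A+2\theta$.

$B$-legs are symmetric.

A *bracket of height $h$* is a pair of neighbors with labels $a$ and $b$, and with $P\le h$ at both. Suppose a chain of neighbors has $P\le h$, begins with label $a$ and ends with label $b$. Computing all its labels then gives a bracket of height $h$.

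**Lowering a bracket.** From a bracket $(z_1,z_2)$ of height $h$ we obtain either a point with $\phi\le h+3\theta$, or a bracket of height $h-3\eta$.

If both are marked, then at $z_1$ both $A-P$ and $B-P$ are at most $\theta+\eta+4s$. So $\phi\le h+2\theta$.

Otherwise one has depth at least $\theta$, and all its continuations within distance $3s$ have depth at least $\theta/2$. Take a $P$-step from each, reaching $z_1^+$ and $z_2^+$. Both have $P\le h-4\eta$. The segment between them has length at most $3s$ and lies within $2s$ of $z_1$. On it, $P$ is within $2\delta s$ of an affine function. Hence on the segment

$$P\le h-4\eta+4\delta s\le h-3\eta.$$

Divide the segment into thirds to obtain a chain of neighbors.

If $z_1$ is unmarked, take $z_1^+$ to be the next point of its trail, so that it has label $a$. If $z_1$ is marked, then $A(z_1^+)\le h+\theta-3\eta$, and we attach the $A$-leg of $z_1^+$ to the chain. Either this leg finds $\phi\le h+3\theta$, or it ends $a$-marked and has $P\le h-3\eta$ by (6). Treat $z_2^+$ symmetrically. The resulting chain has length $O(1/\eta)$ and gives the new bracket.

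Since $P$ is bounded below, $O(1/\eta)$ repetitions produce a point with $\phi\le h+3\theta$.

**One round.** Given $u_0$, apply Theorem 3 with accuracy $\gamma_1$ to get $(u;v^1,v^2)$. If $\|v^1-v^2\|\le3\delta$, then $(u,v^1)$ is $\epsilon$-stationary.

Otherwise the two beams occupy both covering sets at scale $\delta_1$, so a global maximizer is within $\delta_1$ of one of them. With $\Phi=\phi(u)$, it follows that both values are at least $\Phi-\theta$ and that $\Phi\le\phi(u_0)+\theta$.

By (4), every point of value at least $\Phi-\theta_0$ is $\gamma(\delta)$-critical. No connected set of such points contains both beams. Their pass height is therefore below $\Phi-\theta_0$, and they determine a double well with

$$A,B\in[\Phi-\theta,\Phi],\qquad P\le\Phi-\theta_0.$$

Run its $A$-leg and its $B$-leg, and put $h=\Phi-5\theta$. During the first $\theta_0/(8s)$ steps of a leg, the depth is at least $\theta_0/2-\theta$, so there is no mark. During those steps also $P\le\Phi-3\theta_0/4\le h$. After them, the value being lowered is at most $\Phi-4\eta\theta_0/(8s)=h$, and so is $P$.

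Thus either a leg finds $\phi\le h+2\theta$, or the two legs form a chain that gives a bracket of height $h$. In both cases we reach a point with

$$\phi\le h+3\theta\le\phi(u_0)-\theta.$$

Start the next round there. The range of $\phi$ is at most 1, so an output occurs within $1/\theta+1$ rounds. Each round uses polynomially many queries. ∎

### Proof of Lemma 6

**One dimension.** Let $g(x)=-x^2/2+Tx+B\chi(x)$ with $B\ge0$. We claim that its $\gamma$-critical points lie in three sets, and its $\gamma$-modes in two sets, of diameter $O(\gamma^{1/8})$.

If $B\le1/12$, then $g''\le-1/2$ and one set suffices. Otherwise, on $[2,3]$, the functions $g'$ and $g''$ are polynomials of degrees 4 and 3 with leading coefficients at least 1. Elsewhere $g''=-1$. So $\{|g'|\le\gamma\}$ has measure $O(\gamma^{1/4})$, and $\{|g''|\le\sqrt\gamma\}$ has measure $O(\gamma^{1/6})$.

The set $I=\{g''>0\}$ is an interval, possibly empty. The derivative $g'$ is monotone on $I$ and on each component of its complement. Each piece therefore contains at most one interval of $\gamma$-critical points, which proves the first claim.

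Since $g''$ is unimodal on $I$, we have $0\le g''\le\sqrt\gamma$ between a $\gamma$-mode in $I$ and one end of $I$. That end is within $O(\gamma^{1/6})$ and is $2\sqrt\gamma$-critical. So every $\gamma$-mode is near the interval of $2\sqrt\gamma$-critical points of one of the two closed half-lines. This proves the second claim.

If $T=0$, the leftmost set of either cover contains 0. For small $\gamma$ it does not meet $(2,\infty)$.

**Large $v$.** Both $|F|$ and $|\langle\nabla_vF,v\rangle|$ are $O(nH+\|v\|)$ by (2). So for large $C_2$, we have $\langle\nabla_vf_n,v\rangle\le-\|v\|^2/2$ whenever $\|v\|\ge\rho$. There are no 1-critical points in that region.

**The remaining points.** At a $\gamma$-critical point, the part of $v$ orthogonal to the coordinates $x,y$ has norm at most $\gamma$. Up to errors of at most $\gamma$,

$$x=4(\kappa+\kappa'\omega(y))+(q_2-q_1)\chi'(x),\qquad y=(q_3-q_2)\chi'(y)+4\kappa'\omega'(y)(x-5).\tag{7}$$

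The first equation gives $-\gamma\le x<5$. The second then excludes $y\in[1,2]$. Near every remaining point $\omega$ is constant, so $f_n$ is separable in $x$ and $y$. There are two cases.

- **$y<1$.** Then $|y|\le\gamma$, and $x$ is governed by $g$ with $T=4\kappa$. This gives three sets of critical points and two sets of modes.
- **$y>2$.** Then $y<3$ and $q_3>q_2$, so the edge has type (a) or (c). In either case (7) puts $x$ within $\gamma$ of $4(\kappa+\kappa')$. The coordinate $y$ is governed by $g$ with $T=0$. This gives two more sets of critical points and one more set of modes. ∎

### Proof of Lemma 7

Fix $u$ with $u_*\le3/4$. Its active edge has an owner $o\ne1^n$ by (1). In this proof, implied constants do not depend on $C_1$.

Let $v$ be $0.01$-critical. By the previous proof, $\|v\|=O(1)$. At either end of the edge, the first three terms of (2) equal $\sum_i\alpha_iq_i$, where

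$$\alpha=\big(1-\chi(x),\ \chi(x)-\chi(y),\ \chi(y)\big).$$

On edges of type (a), use $\alpha=(0,1-\chi(y),\chi(y))$ instead. Then $\alpha$ is a probability vector. Indeed, on type (b) we have $\chi(y)=0$, and on type (c) the inequality $\chi(y)>0$ forces $\chi(x)=1$.

**Groups.** Cut the list $1,2,3$ between consecutive indices whose levels differ at both ends of the edge. In each resulting group, all levels fall along the edge or all rise.

| edge | falling | rising |
|---|---|---|
| couple, grow, merge, entry$(t1)$ | $\{1,2\}$ | $\{3\}$ |
| fork | $\{1\},\{2\}$ | $\{3\}$ |
| left, entry$(t0)$, release | $\{1\}$ | $\{2,3\}$ |
| right | $\{2\}$ | $\{1\},\{3\}$ |

Across a cut, $q_{i+1}-q_i\ge0.9H$. By (7), the corresponding $\chi'$ is at most $4/H$, so the corresponding $\chi$ is within $4/H$ of 0 or 1. Thus $\alpha$ has mass at least $1-8/H$ on one group, which we call the group of $v$.

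All $q_i$ are $O(nH)$, so the remaining mass affects values by $O(n)$. For large $C_1$ this has two consequences.

- Points in different groups have values differing by more than 1. So all beams of a $0.01$-stationary $K$-beam at $u$ belong to one group.
- $F_z-F_{z^-}$ is negative on a falling group and positive on a rising group.

By (3), $\nabla_uf_n(u,v)$ is a convex combination of gradients $\nabla\Delta_{t'}$ of targets, plus a term $c'\nabla\Delta_o$. Here $c'\ge0$ on a falling group and $c'\le0$ on a rising group.

For each group we find one point $w\in\mathcal U$, independent of $v$, such that

$$c'\langle\nabla\Delta_o,u-w\rangle\ge0\qquad\text{and}\qquad\langle\nabla\Delta_{t'},u-w\rangle\ge\tfrac1{32}\tag{8}$$

for every target $t'$ of the group that has positive weight.

**Falling groups.** When $\kappa=1$, (7) gives $\alpha_1=0$. We may therefore ignore index 1 on a merge edge, and on a release edge with $\lambda=1$.

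Let $t''$ be the group's target at $z$. It is $o$ or a child of $o$, and every remaining target $t'$ of the group is $o$ or $t''$. Each one with positive weight has $\Delta_{t'}\ge1/32$:

- If $\lambda<1$, then $\Delta_{t'}\ge\Delta_o>1/32$.
- If $\lambda=1$, only $t''$ has weight. It owns a successor of $z$, and that successor has weight zero.

Take $w=\sum_{t\preceq t''}e_t$. Then $\Delta_o(w)=\Delta_{t''}(w)=0$, and convexity gives (8).

**Rising groups.** If $\lambda=0$, we are on the first edge, where $y=0$ and no $v$ belongs to the rising group. So assume $\lambda>0$, which lets us apply (1) to $o$.

The group has at most two targets. Each is the sibling of a node on the path to $o$, so its coordinate is below $1/2$. Define $w$ in the span of the vectors of this path and its siblings. Set the target coordinates to 1, and clip the other coordinates of $u$ to $[0,1]$. Then $\|w\|\le\sqrt{2n+1}$, so $w\in\mathcal U$.

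In $\langle\nabla\Delta_o,u-w\rangle$, path coordinates contribute zero and sibling coordinates contribute at most zero. This gives the first inequality of (8).

In $\langle\nabla\Delta_{t'},u-w\rangle$, the contributions are as follows.

- The coordinate $t'$ contributes $2(1-u_{t'})^2\ge1/2$.
- Clipped coordinates contribute at least zero.
- The other target can occur only as a sibling. If its coordinate is $\xi<1/2$, it contributes $-2(\xi-\frac14)_+(1-\xi)\ge-1/4$.

This gives the second inequality.

**Conclusion.** Targets outside the group have total weight at most $8/H$, and $|\langle\nabla\Delta_t,u-w\rangle|\le30n$ for every $t$. For large $C_1$, (8) therefore gives $\langle\nabla_uf_n(u,v),u-w\rangle\ge1/64$ for every $v$ in the group. The same holds for convex combinations, so their gap exceeds $0.01$. ∎

### Proof of Lemma 8

Order the $N=3\cdot2^n-2$ random vectors recursively. The list of a leaf $t$ is $e_t$. The list of an internal node $t$ is

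$$e_t,\quad\text{the list of }t0,\quad e'_t,\quad\text{the list of }t1.$$

The last vector is $e_{1^n}$. Let $f^{(i)}$ be given by the formula for $f_n$, with all vectors after the $i$-th replaced by zero.

Suppose that at some point, all coordinates after the $i$-th are below $1/4$ in absolute value. Call these coordinates *late*. We claim that $f_n=f^{(i+1)}$ near that point.

If $u_o$ is late, all weights owned by $o$ vanish in both functions. If $u_o$ is not late, late coordinates enter $\Delta_o$ only through sibling terms, which vanish. In the two stage functions multiplied by a weight with such an owner, a late coordinate can occur only in the following ways.

1. Inside $(\cdot-\frac14)_+$, $\chi$ or $\omega$. These vanish.
2. As $x$ in $\omega(y)(x-5)$. Then $y$ is also late or absent, and the term vanishes.
3. As the coordinate immediately after $u_o$. This is $u_{o0}$, or $v_b$ if $o$ is a leaf. It is among the first $i+1$.
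4. As $u_{t1}$ in a target $\Delta_{t1}$ with $t1\ne o$. The coefficient of this target vanishes unless $v_t$, or a coordinate after it, exceeds 2. In that case $v_t$ is not late, so $u_{t1}$ is among the first $i+1$.

This proves the claim. All the functions also agree where $\|v\|>2\rho$.

Fix the algorithm's random bits, and simulate it by answering its $j$-th query with $f^{(j)}$. Count its output as one more query. The $j$-th query is then independent of vectors $j,\dots,N$.

A fixed vector of norm at most $2\rho$ has inner product at least $1/4$ in absolute value with a uniform unit vector of $\mathbb R^m$ with probability at most $2\exp(-m/(128\rho^2))$. Take a union bound over at most $N^2$ pairs, with $C_3$ large. With probability at least $1-2^{-n}$, for every $j$, the $j$-th query either has $\|v\|>2\rho$ or satisfies the hypothesis of the claim with $i=j-1$.

On that event the simulation equals the true run. Since $2^n+1\le N$, the output has $|u_*|<1/4$. ∎

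### Proof of Theorem 9

Where $0<\lambda_z<1$ we have $\|\nabla\Delta_o\|\le1/2$. So the first and second derivatives of $\lambda_z$ are $O(n)$ and $O(n^2)$. On $\|v\|\le2\rho$, each stage and its $v$-derivatives up to order three are $O(n^2)$. Only one edge is active at each $u$. Hence, almost everywhere,

- $\nabla_uf_n$, $\nabla_u\nabla_vf_n$ and $\nabla_u\nabla^2_vf_n$ are $O(n^3)$;
- $\nabla^2_uf_n$ is $O(n^4)$;
- $\nabla_v^2f_n$ and $\nabla_v^3f_n$ are $O(n^2)$.

Therefore $f(u,v)=f_n(4\sqrt n\,u,\rho v)/\Lambda$ satisfies the Assumptions for some $\Lambda=O(n^6)$.

Rescaling changes tolerances by polynomial factors. So Lemma 6 gives at most three modes and five critical points, with $p=8$ and $\mu=n^{-C}$. A $1/(100\Lambda)$-stationary $K$-beam of $f$ gives a $0.01$-stationary $K$-beam of $f_n$. Lemmas 7 and 8 finish the proof. ∎

### Proof of Theorem 10

Write $f_n=h-\|v\|^2/2$. The function $h$ is bounded by a polynomial in $n$. Choose two smooth functions with bounded derivatives:

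- $\psi:\mathbb R\to[0,1]$, supported in $[2.1,2.3]$ and equal to 1 on $[2.15,2.25]$;
- a bounded $\zeta$ with $0\le\zeta'\le1$ and $\zeta(x)=x-2.2$ on $[-3,8]$.

Give the minimizer a new variable $\tau\in[-1,4]$ and the maximizer a new variable $x\in\mathbb R$. Put

$$\hat f(u,\tau;v,x)=\Lambda\big[-x^2/2+\chi(x)+\tau\zeta(x)\big]+\psi(x)h(u,v)-\|v\|^2/2.$$

Take $\Lambda\ge100$ polynomial in $n$, with $|\psi'h|\le\Lambda/100$ and $|\psi''h|\le\Lambda/100$.

At a 1-critical point, $x$ is within $0.02$ of $\chi'(x)+\tau\zeta'(x)$. So $x\in[-2,7]$, where $\zeta'=1$, and

$$\tau-0.02\le x\le\tau+2.\tag{9}$$

On $[2.1,2.3]$ we have $\chi''\ge4$, so $\partial_x^2\hat f>1$ and there is no $\gamma$-mode with $\gamma\le1$. Outside that interval $\psi$ vanishes. There a $\gamma$-mode has $\|v\|\le\gamma$, and the one-dimensional claim in the proof of Lemma 6 applies to $x$. So the $\gamma$-modes lie in two sets of diameter $O(\gamma^{1/8})$.

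Now consider a $0.01$-stationary point. There $\partial_\tau\hat f=\Lambda(x-2.2)$. If $x>2.25$, (9) shows that $\tau$ can be decreased by 1. If $x<2.15$, it can be increased by 1. Either way the gap is at least $0.05\Lambda$, which is impossible.

Hence $\psi(x)=1$, and $(u,v)$ is a $0.01$-stationary point of $f_n$. One query to $f_n$ answers one query to $\hat f$, so Lemmas 7 and 8 apply.

Finally, the radial estimate in the proof of Lemma 6 still confines critical points to $\|v\|<\rho$. The derivative bounds required by the Assumptions hold up to polynomial factors, so rescaling as in Theorem 9 completes the proof. ∎
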